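# Recovering the Lowest Layer without High Thresholds: Holonomic Activations and No Others

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for learning neural networks rarely distinguish one smooth activation from another. We show that this choice decides whether the lowest layer of a deep network can be recovered efficiently. We use the model of Goel and Panigrahy, where the input is Gaussian and the upper network is a multilinear polynomial, and we drop their high threshold. If the activation is holonomic, meaning that it solves a linear differential equation with polynomial coefficients, the lowest layer can be recovered in polynomial time under a condition on the linear terms. Otherwise, provided its first Hermite coefficient is nonzero, moments of bounded degree do not constrain the lowest layer at all, and recovery has superpolynomial statistical query complexity. Thus erf and GELU are easy, while sigmoid, tanh, softplus and SiLU are hard. For the sigmoid, hardness persists at every threshold $0\le t=o(\log d)$.

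## 1 Introduction

A basic task in learning theory is to read the weights of a network from random labeled examples. For one hidden layer with linearly independent weights, moment methods do this for a wide range of activations (Janzamin et al., 2015; Ge et al., 2018). They ask only that a few Hermite coefficients of the activation be nonzero.

Goel and Panigrahy (2019) extended this approach to deeper networks by modeling everything above the lowest layer as a polynomial:
$$f(x)=P\big(u(w_1^Tx-t),\dots,u(w_d^Tx-t)\big),\qquad P(X)=\sum_{S\subseteq[d]}c_S\prod_{i\in S}X_i,\qquad x\sim\mathcal N(0,I_d).$$
They recover the $w_i$ in polynomial time when $P$ has linear terms and $t$ is high enough to suppress the other terms. Their threshold has order $\sqrt{\log d}$ for sign and ReLU, and order $\log d$ for the sigmoid. At low thresholds they obtain polynomial sample complexity, with exponential time, for sign and ReLU.

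We ask: *which activations actually need the high threshold?* One might expect the answer to depend on whether $u$ has a kink, or on how fast its tail decays. It depends instead on an algebraic property. Call $u$ **holonomic** if $\sum_{k=0}^r p_k(z)u^{(k)}(z)=0$, in the sense of distributions, for some polynomials $p_k$ that are not all zero.

| Holonomic | Not holonomic |
|---|---|
| probit $\Phi$ (erf), GELU $z\Phi(z)$, arctan, softsign, ELU, ReLU, sign | sigmoid, tanh, softplus, SiLU, Mish |

Each function on the right, or its derivative, has infinitely many complex poles. A holonomic function can have poles only at the roots of its leading coefficient.

### 1.1 Our Contributions

At a low threshold the linear coefficients $c_i$ can be cancelled by higher terms, as happens in a parity. Goel and Panigrahy therefore assume, for the sign activation, that $\mathbb E[\partial P/\partial X_i\mid w_i^Tx=t]$ is not small. We consider a general family of such *effective linear coefficients* (Definition 1). Our algorithm needs one member of the family. Our lower bound holds for every member.

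**Recovery for holonomic activations.** One differential equation is enough to replace the high threshold.

**Theorem 1** (informal version of Theorem 4). *If $u$ is holonomic, the lowest layer can be recovered at any threshold, in time polynomial in $d$, the inverse error, the condition number and the inverse effective linear coefficients.*

The polynomial $P$ may have degree $d$ and exponentially many terms of either sign. A small random perturbation of the $c_i$ ensures the condition on linear terms.

**Hiding the lowest layer for the remaining activations.** Without a differential equation, the upper network has complete control over the low-degree moments.

**Theorem 2** (informal version of Theorems 5 and 6). *Suppose $u$ is not holonomic and $\mathbb E_{g\sim\mathcal N(0,1)}[u'(g-t)]\ne0$. For every $m$ and all large $d$, almost every lowest layer is consistent with every possible list of moments of degree at most $m$. Polynomially many statistical queries of inverse polynomial tolerance cannot find a vector noticeably correlated with any $w_i$. This holds even for nearly orthogonal weights and inverse polynomial effective linear coefficients.*

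The lower bound covers all statistical queries when the labels have zero-mean noise, and correlational queries when they are noiseless. The algorithm of Theorem 1 works in both settings.

**Probit versus sigmoid.** The probit and a rescaled sigmoid differ by less than $0.01$ everywhere, yet they lie on opposite sides of the dichotomy.

**Theorem 3** (informal version of Theorems 7 and 8). *Suppose the average derivative of $f$ with respect to each preactivation is inverse polynomially large. A probit layer can then be recovered in polynomial time at any threshold. A sigmoid layer has superpolynomial query complexity at every threshold $0\le t=o(\log d)$.*

So for these algorithms the logarithmic threshold that Goel and Panigrahy use for the sigmoid cannot be lowered in order.

### 1.2 Related Work

The closest work is Goel and Panigrahy (2019). Awasthi et al. (2021) handle ReLU units with biases under a linear output. For deeper networks, Chen et al. (2020) and Damian et al. (2025) give algorithms that are efficient when the lowest layer has bounded width. Recent algorithms for functions of $k$ halfspaces (Alman et al., 2026; Tikhonov and Vasilyan, 2026) take time superpolynomial in $k$. Here the width equals the dimension.

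The statistical query lower bounds of Song et al. (2017), Goel et al. (2020) and Diakonikolas et al. (2020) use linearly dependent weights and treat ReLU and sigmoid alike. Our passage from matched moments to a query bound is the hidden-rotation argument of Diakonikolas et al. (2017, 2020). The construction that matches the moments is new.

Sakoda and Takayama (2024) use holonomic activations to compute neural tangent kernels, and note that GELU is holonomic while the sigmoid is not. We know of no earlier link between this distinction and the complexity of learning. Annihilating operators have been used to invert moments by Batenkov (2009) and Bréhard et al. (2019); see also Lasserre and Putinar (2015). Kayal (2012) finds hidden linear changes of variables from the Lie algebra of a polynomial.

Our proofs borrow the $V$-filtration of Kashiwara (1983) and Malgrange (1983), the correspondence between differential equations and recurrences (Stanley, 1980), moment relaxations (Lasserre, 2001; Barak et al., 2015), and Jennrich's idea of diagonalizing a random linear combination.

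### 1.3 Notation

The matrix $W$ is $d\times d$ and invertible, with $d\ge2$ and unit rows $w_i$. The columns of $W^{-1}$ are $v_i$. Put $z_i=w_i^Tx-t$ and $\partial_i=v_i^T\nabla$, so that $\partial_iz_j=\delta_{ij}$. Recovery is up to the signs and the order of the rows. The learner knows $u$ and $t$, and labels satisfy $\mathbb E[y\mid x]=f(x)$.

We write $\phi$ and $\Phi$ for the standard Gaussian density and c.d.f., $g$ for a standard Gaussian scalar, and $u_k=\mathbb E[u^{(k)}(g-t)]$. Derivatives are distributional, and the expectation of a tempered distribution is its pairing with the Gaussian density. The *moments* of $f$ are the numbers $\mathbb E[f(x)x^\alpha]$. Those with $|\alpha|\le m$ carry the same information as $f^{\le m}$, the projection of $f$ on polynomials of degree at most $m$.

The Weyl algebra $\mathcal D=\mathbb R\langle z,\partial\rangle$ consists of the univariate differential operators with polynomial coefficients. For $B\in\mathcal D$, the operator $B_j$ is $B$ acting in the coordinate $z_j$. The degree of an operator counts both variables and derivatives.

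**Note:** The main text gives the statements and ideas. The appendices contain the remaining proofs.

## 2 Recovery in the Presence of a Differential Equation

The algorithm has two steps. First it converts the differential equation of $u$ into polynomial equations for one row of $W$. Then it extracts all rows from a convex relaxation of these equations. We begin with the assumptions.

**Assumption 1** (activation). *Throughout the paper, $u$ is measurable, grows at most polynomially, and satisfies $q(\partial)u\neq0$ for every nonzero polynomial $q$.*

The last condition excludes only sums of polynomials times sinusoids.

**Definition 1** (test). *A test is a pair $(q,B)$, where $q$ is a nonzero polynomial with $q(0)=0$, and $B\in\mathcal D$ satisfies $B1=1$. Its effective linear coefficients and its gain are*
$$\gamma_{ij}=\mathbb E[q(\partial_i)B_jf]\quad(i\ne j),\qquad \beta=\mathbb E[(q(\partial)u)(g-t)].$$

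The name reflects the identity
$$\gamma_{ij}=\beta c_i+(\text{a quantity independent of }c_1,\dots,c_d).\tag{1}$$
The second term vanishes for a network with one hidden layer. The simplest test, $q(\xi)=\xi$ and $B=1$, gives $\gamma_{ij}=\mathbb E[\partial_if]$. For the $0/1$ sign activation this is $\phi(t)$ times the quantity used by Goel and Panigrahy.

**Assumption 2** (regularity, relative to a test). *For some $R\geq1$ we have $|t|\le R$, $\|W^{-1}\|\le R$, $\mathbb E[y^2]\le R^2$, and $|\gamma_{ij}|\ge1/R$ for all $i\ne j$.*

**Theorem 4.** *For every holonomic $u$ there are a test and a constant $m$ with the following property. Under Assumption 2, Algorithm 1 recovers every row of $W$ within error $\epsilon$, with probability at least $0.9$, using $\mathrm{poly}(d,R,1/\epsilon)$ time and samples. It uses the data only to estimate moments of degree at most $m$ to inverse polynomial accuracy. For any prescribed threshold, the test can be chosen to have nonzero gain there.*

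### 2.1 Step 1: Polynomial Equations for a Row

Take a nonzero operator that kills $u$, and multiply it on the left by a power of $\partial$ so that it also kills $1$. Write the result as
$$L=\sum_{k=0}^pz^k\ell_k(\partial),\qquad \ell_p\ne0,\quad \ell_k(0)=0.$$
For the probit one can take $L=\partial^2+z\partial$. Since $P$ is multilinear, $L_if=0$ for every $i$.

For a candidate pair $(w,v)\in\mathbb R^{2d}$, define
$$A_{w,v}=\sum_k(w^Tx-t)^k\ell_k(v^T\nabla),\qquad r_\alpha(w,v)=\mathbb E[x^\alpha A_{w,v}f].$$
By integration by parts, $r_\alpha$ is a polynomial whose coefficients are known linear combinations of moments of degree at most $|\alpha|+\deg L$. It vanishes at $(0,0)$ and at each $(w_i,v_i)$.

We must exclude solutions that mix different units, using only $\alpha$ of bounded degree. Put $a_j=w^Tv_j$ and $b_i=w_i^Tv$. The products $a_jb_i$ with $i\neq j$ measure the mixing.

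**Lemma 1.** *Fix $\nu\ge1$. There are a test $(q,B)$, a power of two $N$ and a constant $k_0$, depending only on $L$ and $\nu$, such that $B$ fixes all polynomials of degree below $\nu$ and, for all $i\ne j$,*
$$(a_jb_i)^N\,q(\partial_i)B_jf=C_{ij}\,A_{w,v}f.\tag{2}$$
*Here $C_{ij}$ is a differential operator of degree at most $k_0$. It depends polynomially on $(w,v)$, with bounded degree and coefficients of size $\mathrm{poly}(d,R)$.*

The constants do not depend on $d$ because the other $d-2$ coordinates enter $A_{w,v}$ only through one affine function and one derivative. The proof eliminates these two symbols.

Taking expectations in (2) and integrating by parts gives
$$\gamma_{ij}\,(a_jb_i)^N=\sum_{|\alpha|\le k_0}s_\alpha(w,v)\,r_\alpha(w,v),\tag{3}$$
where the polynomials $s_\alpha$ have bounded degree and coefficients of size $\mathrm{poly}(d,R)$. We set $m=k_0+\deg L$.

### 2.2 Step 2: From Equations to Weights

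Choose an even constant $D$ such that $D/2$ bounds $2N$ and the degrees of all $s_\alpha$ and $r_\alpha$. A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials in $(w,v)$ of degree at most $D$ that is nonnegative on squares and satisfies $\tilde{\mathbb E}1=1$.

> **Algorithm 1: RecoverLayer($\delta$)**
>
> 1. Estimate the moments of degree at most $m$ within $\delta/\mathrm{poly}(d,R)$, and form estimates $\hat r_\alpha$ for $|\alpha|\le k_0$.
> 2. Call a pseudo-expectation *feasible* if $|\tilde{\mathbb E}\mu|\le2R^D$ for all monomials $\mu$, and $|\tilde{\mathbb E}[\mu\hat r_\alpha]|\le\delta$ whenever $\deg\mu\le D/2$.
> 3. Let $\mathcal K=\{\tilde{\mathbb E}_1[wv^T]-\tilde{\mathbb E}_2[wv^T]:\tilde{\mathbb E}_1,\tilde{\mathbb E}_2\text{ feasible}\}$.
> 4. Draw a matrix $G$ with independent $\mathcal N(0,\varsigma^2)$ entries, where $\varsigma=1/(10d^2R)$.
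> 5. Find the matrix $\hat M\in\mathcal K$ nearest to $G$ in Frobenius norm, and return its unit eigenvectors.

Let $\mathcal L=\mathrm{span}\{w_iv_i^T\}$. Every matrix in $\mathcal L$ has the $w_i$ as eigenvectors, and $\mathcal K$ gives us access to this space.

**Lemma 2.** *The set $\mathcal K$ contains $\sum_i\lambda_iw_iv_i^T$ whenever $\sum_i|\lambda_i|\le1$. Every element of $\mathcal K$ is within $\delta'=\mathrm{poly}(d,R)\,\delta^{1/N}$ of $\mathcal L$.*

*Proof.* Evaluation at $(0,0)$ or at any $(w_i,v_i)$ is feasible. The first claim follows because $\mathcal K$ is convex and symmetric.

A feasible $\tilde{\mathbb E}$ satisfies $|\tilde{\mathbb E}[\mu r_\alpha]|\le2\delta$ for $\deg\mu\le D/2$. So (3) gives $\tilde{\mathbb E}[(a_jb_i)^N]\le\mathrm{poly}(d,R)\,\delta$. Repeated Cauchy–Schwarz gives $|\tilde{\mathbb E}[a_jb_i]|\le\mathrm{poly}(d,R)\,\delta^{1/N}$ for $i\neq j$. These numbers are the off-diagonal entries of $W^{-T}\tilde{\mathbb E}[wv^T]W^T$. This conjugation maps $\mathcal L$ onto the diagonal matrices and distorts norms by a factor of at most $R\sqrt d$. ∎

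Appendix B.2 completes the proof of Theorem 4. The following consequences do not mention tests.

**Corollary 1.** *Fix a holonomic $u$ and a threshold $t$.*

*(a) Let $W$ and the nonlinear part of $P$ be arbitrary, and draw each $c_i$ from a density bounded by $R$. Suppose $\|W^{-1}\|\le R$, and $\mathbb E[y^2]\le R^2$ for every draw. Then $W$ can be recovered within $\epsilon$ in time $\mathrm{poly}(d,R,1/\epsilon)$, with probability at least $0.8$.*

*(b) There is $m$ such that, for every $d$, every $W$ and almost every $P$, the moments of degree at most $m$ determine $W$.*

*Proof.* Use a test from Theorem 4 with $\beta\ne0$. By (1) and a union bound, all $|\gamma_{ij}|$ are at least $|\beta|/(200d^2R)$ with probability at least $0.99$. This gives (a).

For almost every $P$, all $\gamma_{ij}$ are nonzero. Suppose another network has the same moments. Each of its pairs $(w_k',v_k')$ is then a zero of all the $r_\alpha$. By (3), $a_jb_i=0$ for $i\ne j$, while $\sum_ia_ib_i=1$. Hence only one $a_j$ is nonzero, and $w_k'=\pm w_j$. ∎

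## 3 Query Complexity

We now suppose that $u$ is not holonomic. Call $W$ **$m$-universal** if every polynomial of degree at most $m$ equals $f^{\le m}$ for some network $f$ with lowest layer $W$.

**Theorem 5.** *Suppose $u$ is not holonomic and $u_1\ne0$. For every $m$ and all sufficiently large $d$, almost every $W$ with unit rows is $m$-universal.*

Some condition like $u_1\neq0$ is needed, since an even activation at threshold zero produces only even functions.

The idea is to surround a unit with many *helper* units, each having a small correlation $\theta$ with it. Multiplying by $r$ centered helpers shifts the sequence $(u_k)$ of that unit by $r$ places, to leading order in $\theta$. A linear constraint on the moments that holds for every $P$ must hold for every $r$. It therefore gives a recurrence for $(u_k)$ with polynomial coefficients, and hence a differential equation for $u$. We place the correlations on the edges of a random graph, so that every small set of units has helpers.

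A *statistical query* (Kearns, 1998) is a function $\chi(x,y)\in[-1,1]$, or a *correlational* function $y\psi(x)$ with $\mathbb E[\psi^2]\le1$. The oracle returns its expectation within a given tolerance. Algorithm 1 can be run with correlational queries alone.

**Theorem 6.** *Suppose $u$ is not holonomic and $u_1\ne0$. Let $(q,B)$ be any test, and let $\nu$ be the order of vanishing of $q$ at $0$. For every $k\geq1$ and all large $d$, there is a distribution over networks and label laws such that:*

1. *Assumption 2 holds with $R=d^{\nu+1}$, and $W$ has condition number at most $1.01$.*
2. *For any algorithm that makes $d^k$ queries of tolerance $d^{-k}$ and outputs a unit vector $\hat w$, some valid oracle forces $\max_i|\hat w^Tw_i|\le d^{-1/3}$ with probability $1-o(1)$.*
3. *All coefficients of $P$ have absolute value at most $1$. If $u_0\ne0$, every $c_i$ equals $d^{-\nu-1}$.*

*If only correlational queries are allowed, one can take $y=f(x)$.*

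Since $R$ does not depend on $k$, this excludes every bound of the form $\mathrm{poly}(d,R)$. The proof uses universal blocks to give $f$ the moments of a multiple of $(\sum_iw_i^Tx)^\nu$. That polynomial passes the test and reveals only the sum of the rows.

Theorems 4–6 and Corollary 1 together give the dichotomy.

**Corollary 2.** *Fix $u$ and $t$ with $u_1\ne0$. The following are equivalent.*

1. *The activation $u$ is holonomic.*
2. *For some $m$ and every $d$, the moments of degree at most $m$ determine the lowest layer of almost every network.*
3. *For some test with nonzero gain, the lowest layer can be recovered under Assumption 2 with $\mathrm{poly}(d,R,1/\epsilon)$ statistical queries of inverse polynomial tolerance.*

## 4 Stronger Results for Specific Activations

The test in Theorem 4 comes from an algebraic elimination. For familiar activations a single derivative can replace it.

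**Theorem 7.** *The recovery guarantee of Theorem 4 holds with $\gamma_{ij}=\mathbb E[\partial_if]$ for probit and sign, and with $\gamma_{ij}=\mathbb E[\partial_i^2f]$ for GELU and ReLU.*

For the sigmoid, the lower bound survives as the threshold grows.

**Theorem 8.** *Let $u(z)=1/(1+e^{-z})$. For every test and every $k$ there is $c>0$ such that Theorem 6 holds uniformly over $0\le t\le c\log d$.*

With the simplest test, the hard networks have $c_i=\mathbb E[\partial_if]=d^{-2}$ for all $i$, bounded coefficients and nearly orthogonal weights. Both their explicit and their effective linear terms are therefore inverse polynomially large.

## 5 Conclusion

Below a multilinear upper network, the high threshold can be dropped for holonomic activations. Apart from the degenerate cases excluded above, statistical query algorithms cannot drop it for any other activation. We have not estimated the exponent in Theorem 4 or the width needed in Theorem 5. Two further questions remain open. One is whether sigmoid layers stay hard when $P$ is monotone. The other is whether noiseless labels help algorithms that go beyond correlations.

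## A Prerequisites

**Fact 1.** A tempered distribution $h$ that pairs to zero with $\phi$ and all its derivatives is zero. Indeed, $h*\phi$ is entire with zero Taylor series, and the Fourier transform of $\phi$ has no zeros.

**Fact 2** (McConnell and Robson, 2001, Chapters 1–2). The rings $\mathcal D$ and $\mathcal D[\tau]$ are Noetherian domains. The ring $\mathcal D$ embeds in the ring $\mathcal D'$ of finite sums $\sum_k\rho_k(\partial)z^k$ with rational functions $\rho_k$. Any finitely many elements of $\mathcal D'$ are brought into $\mathcal D$ by left multiplication with one nonzero polynomial $q(\partial)$.

**Fact 3.** If $\mathbb E[y^2]\le R^2$, all moments of bounded degree can be estimated within $\delta$, with probability $0.99$, from $\mathrm{poly}(d,R,1/\delta)$ samples. Clipping $x^\alpha$ at level $T$ gives bias $O(R/T)$ and variance at most $R^2T^2$, so Chebyshev's inequality applies.

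## B Recovery for Holonomic Activations

### B.1 Proof of Lemma 1

We first prove an identity in an algebra that does not depend on $d$. Let
$$\mathcal A=\mathcal D_1\otimes\mathcal D_2\otimes\mathbb R\langle\zeta,\eta\rangle\otimes\mathbb R[a_1,a_2,b_1,b_2],$$
where $\mathcal D_1,\mathcal D_2$ are copies of $\mathcal D$ and the third factor is a free algebra. Put
$$A=\sum_{k=0}^p(a_1z_1+a_2z_2+\zeta)^k\,\ell_k(b_1\partial_1+b_2\partial_2+\eta).$$

**Claim 1.** *There are $N$, a polynomial $q\ne0$, and $B\in\mathcal D$ fixing all polynomials of degree below $\nu$, such that*
$$(a_2b_1)^Nq(\partial_1)B_2\in\mathcal AL_1+\mathcal AL_2+\mathcal AA.$$

*Proof.* Enlarge $\mathcal A$ to $\mathcal A'$ by replacing $\mathcal D_1$ with $\mathcal D_1'$ and inverting $a_2$ and $b_1$. Let
$$M=\mathcal A'/(\mathcal A'L_1+\mathcal A'L_2+\mathcal A'A),$$
and let $e$ be the class of $1$. By Fact 2 we can clear denominators on the left. So it suffices to find a suitable $B$ with $B_2e=0$.

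Write $\mathcal A'=\mathcal D_2\otimes\mathcal C$, and abbreviate $z=z_2$, $\partial=\partial_2$ and $\Theta=z\partial$. Give $z^a\partial^b$ weight $a-b$. Let $V_k\subset\mathcal D_2$ be the span of the monomials of weight at most $k$. Then $V_kV_l\subseteq V_{k+l}$, and the spaces $M_k=V_k\mathcal Ce$ are $\mathcal C$-modules with union $M$.

*Step 1: with $X=b_1\partial_1+\eta$, the operator $\ell_p(X)$ is injective on $M/M_{p-1}$.*

After complexifying, it suffices to treat a linear factor $X-\lambda$. The module $M$ is a sum of spaces $\mathcal D_1'ce$ with $c$ commuting with $\mathcal D_1'$. Each has finite dimension over $\mathbb R(\partial_1)$, because $L_1ce=0$. So every element $h$ of the complexified quotient is killed by some nonzero $H\in\mathcal D_1'$. Choose $H$ of least degree in $z_1$.

If $(X-\lambda)h=0$, then $h$ is also killed by
$$b_1^{-1}[X-\lambda,H]=[\partial_1,H].$$
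This is the formal derivative of $H$ in $z_1$. By minimality it is zero, so $H\in\mathbb R(\partial_1)$. Thus $H$ is invertible and $h=0$.

*Step 2: $M=M_{p-1}$.*

We have $A\in a_2^p\ell_p(X)z^p+V_{p-1}\mathcal C$ and $Ae=0$. Step 1 gives $z^pe\in M_{p-1}$. For $k\ge p$, the homogeneous operators of weight $k$ form $\mathbb R[\Theta]z^k$, so $V_k\subseteq V_{k-p}z^p+V_{k-1}$. Therefore $M_k\subseteq M_{k-1}$ for all $k\ge p$.

*Step 3: lowering weights.*

Multiply $L_2$ on the left by a power of $z$ or of $\partial$ so that its top weight is zero. Its top part is then $\chi(\Theta)$ for a nonzero polynomial $\chi$. Hence $\chi(\Theta)h\in V_{-1}h$ whenever $L_2h=0$, and in particular for all $h\in\mathcal Ce$. A homogeneous $H$ of weight $k$ satisfies $\chi(\Theta-k)H=H\chi(\Theta)$. So for every subspace $Y\subseteq\mathcal Ce$,
$$\chi(\Theta-k)\,V_kY\subseteq V_{k-1}Y.\tag{4}$$
Choose $n\geq0$ so that $\chi$ has no integer root greater than $n-p$. By Step 2, $z^ne\in V_{p-1}Y$ for some finite-dimensional real subspace $Y\subseteq\mathcal Ce$.

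*Step 4: there is $r_0\ge0$ with $V_kY\cap\mathcal D_2e\subseteq V_{k+r_0}e$ for all $k\in\mathbb Z$.*

This is the Artin–Rees argument. The graded ring $\bigoplus_kV_k\tau^k$ is generated by $z\tau$, $\partial\tau^{-1}$ and $\tau$. It is isomorphic to $\mathcal D[\tau]$, so it is Noetherian. The module $\bigoplus_kV_kY\tau^k$ is finitely generated. Its submodule $\bigoplus_k(V_kY\cap\mathcal D_2e)\tau^k$ therefore has finitely many homogeneous generators $h_s\tau^{k_s}$. Any $r_0\geq0$ with $h_s\in V_{k_s+r_0}e$ for all $s$ will do.

*Step 5: constructing $B$.*

Put $r=r_0+\nu$ and
$$K=\Big(\prod_{k=-r+1}^{p-1}\chi(\Theta-k)\Big)z^n.$$
By (4), $Ke\in V_{-r}Y\cap\mathcal D_2e$. By Step 4, $Ke=K'e$ for some $K'\in V_{-\nu}$.

For $0\le j<\nu$, the operator $K'$ kills the polynomial $z^j$. The operator $K$ sends it to a nonzero multiple of $z^{n+j}$, by the choice of $n$. So for a suitable interpolating polynomial $\omega$, the operator $B=\omega(\Theta)\partial^n(K-K')$ fixes $1,z,\dots,z^{\nu-1}$. It also kills $e$. ∎

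Multiplying the identity of Claim 1 on the left, we may assume that $N$ is a power of two and that $q(0)=0$.

Now fix $i\ne j$. Send $\mathcal D_1$ and $\mathcal D_2$ to the operators in $z_i$ and $z_j$, send $(a_1,a_2,b_1,b_2)$ to $(a_i,a_j,b_i,b_j)$, and send
$$\zeta\mapsto w^Tx-t-a_iz_i-a_jz_j,\qquad\eta\mapsto v^T\nabla-b_i\partial_i-b_j\partial_j.$$
These two images commute with $z_i,z_j,\partial_i,\partial_j$. So the assignment is an algebra homomorphism, and it maps $A$ to $A_{w,v}$. Applying the image of the identity to $f$, and using $L_if=L_jf=0$, gives (2). The operator $C_{ij}$ is the image of one fixed element of $\mathcal A$, which gives the stated bounds. ∎

### B.2 Proof of Theorem 4

Use Lemma 1 with $\nu=1$. The moment estimates come from Fact 3.

The last step of Algorithm 1 is a bounded semidefinite program of polynomial size. Mixing evaluation at $(0,0)$ with a small multiple of the uniform distribution on the cube shows that the feasible pseudo-expectations contain a ball of inverse polynomial radius. So in polynomial time we can find $\hat M\in\mathcal K$ whose distance to $G$ is within $\delta'\le1$ of the optimum. All matrix norms below are Frobenius norms.

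Let $G_0=\sum_i\lambda_iw_iv_i^T$ be the orthogonal projection of $G$ on $\mathcal L$. With probability at least $0.99$ we have $\|G\|\le1/(dR)$. Then $|\lambda_i|=|v_i^TG_0w_i|\le1/d$, so $G_0\in\mathcal K$ by Lemma 2.

Take $M_0\in\mathcal L$ within $\delta'$ of $\hat M$. Then $\|M_0-G\|\le\|G_0-G\|+2\delta'$. By Pythagoras, $\|M_0-G_0\|^2\le8\delta'$, and hence $\|\hat M-G_0\|\le4\sqrt{\delta'}$.

The linear functional $\lambda_i-\lambda_j$ on $\mathcal L$ takes the value $1$ at $w_iv_i^T$, which has norm at most $R$. So $\lambda_i-\lambda_j$ is Gaussian with standard deviation at least $\varsigma/R$. With probability at least $0.99$, all these differences exceed $\rho=\varsigma/(100d^2R)$ in absolute value.

We now have
$$W^{-T}\hat MW^T=\mathrm{diag}(\lambda)+\Delta,\qquad\|\Delta\|\le4R\sqrt{d\delta'}.$$
Suppose $\|\Delta\|<\rho/4$. By the Bauer–Fike theorem and continuity, this real matrix has exactly one eigenvalue within $\|\Delta\|$ of each $\lambda_i$, and that eigenvalue is real. Its unit eigenvector $h$ satisfies $\|(\mathrm{diag}(\lambda)-\lambda_i)h\|\le2\|\Delta\|$. So $h$ is within $O(\|\Delta\|/\rho)$ of $\pm e_i$, and the eigenvector $W^Th$ of $\hat M$ is within $O(\sqrt d\,\|\Delta\|/\rho)$ of $\pm w_i$. A choice $\delta=1/\mathrm{poly}(d,R,1/\epsilon)$ therefore suffices.

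Finally, multiplying (2) by $\partial_i^k$ replaces $q$ by $\xi^kq$. By Assumption 1 and Fact 1, for each $t$ some $k$ makes the gain nonzero. ∎

## C Query Complexity

### C.1 A Rank Lemma for Formal Series

Let $\mathbb F$ be a field of characteristic zero. Call a linear functional $\Lambda:\mathbb F[\xi]\to\mathbb F$ *free* if $\Lambda\circ H\ne0$ for every nonzero differential operator $H\in\mathbb F\langle\xi,\partial_\xi\rangle$.

For $S\subseteq[n]$, let $\Lambda_S$ act on $\mathbb F[\xi_1,\dots,\xi_n]$ by applying $\Lambda$ to each variable in $S$ and setting the other variables to zero. It acts on series in $\theta$ coefficient by coefficient. For a graph $\Gamma$ on $[n]$, put $Q_\Gamma=\sum_{\{i,j\}\in\Gamma}\xi_i\xi_j$ and define the matrix
$$M_\Gamma[\alpha,S]=\Lambda_S\big(\xi^\alpha e^{\theta Q_\Gamma}\big)\in\mathbb F[[\theta]],\qquad|\alpha|\le m,\quad S\subseteq[n].$$

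**Lemma 3.** *Suppose $\Lambda$ is free, $\Lambda(1)=0$ and $\Lambda(\xi)\ne0$. For every $m\geq1$ and all large $n$, there is a graph $\Gamma$ on $[n]$ for which $M_\Gamma$ has full row rank over $\mathbb K=\mathbb F((\theta))$.*

*Proof.* Let $U(s)=\sum_{k\ge1}\Lambda(\xi^k)s^k/k!$, and let $(r)_\ell$ denote the falling factorial.

*Step 1: choosing the number of helpers.* Let $\Gamma_0$ be a graph on $T=[m]$. Consider tuples $C=(C_\ell)$ of elements of $\mathbb F[\xi_1,\dots,\xi_m]((\theta))$, indexed by $\ell\in\mathbb N^m$ with $|\ell|\le m$. For $r\in\mathbb N^m$, define
$$\Psi_r(C)=\Lambda_T\Big(e^{\theta Q_{\Gamma_0}}\sum_{\ell\le r}C_\ell\prod_{i\in T}(r_i)_{\ell_i}\,U(\theta\xi_i)^{r_i-\ell_i}\Big).$$

We show that $C=0$ if all $\Psi_r(C)$ vanish. Put $\sigma=\theta\Lambda(\xi)$, so that $U(\theta\xi_i)=\sigma(\xi_i+O(\theta))$. Suppose $C\ne0$. Take the lowest power of $\theta$ occurring among the series $\sigma^{-|\ell|}C_\ell$, and let $C_\ell^0$ be their coefficients at that power. The coefficient of the same power in $\sigma^{-|r|}\Psi_r(C)$ is
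$$\Lambda_T(H\xi^r),\qquad H=\sum_\ell C^0_\ell\,\partial_\xi^\ell\neq0.$$
Freeness says that the univariate map $H\mapsto\Lambda\circ H$ is injective. Its $m$-th tensor power is then injective too. So $\Lambda_T(H\xi^r)\ne0$ for some $r$, as required.

Let $\mathcal E$ be the $\mathbb K$-span of all products of a monomial of degree at most $m$ with at most $m$ factors $U^{(a)}(\theta\xi_i)$, where $1\le a\le m$ and $i\in T$. This space is finite-dimensional, the $\Psi_r$ are $\mathbb K$-linear, and there are finitely many graphs $\Gamma_0$. Hence there is $b\ge m$ such that, for every $\Gamma_0$ and every tuple $C$ with entries in $\mathcal E$,
$$\Psi_r(C)=0\ \text{ for all }r\in\{0,\dots,b\}^m\quad\Longrightarrow\quad C=0.\tag{5}$$

*Step 2: choosing the graph.* We want every set $T$ of $m$ vertices to have disjoint sets $J_i$ ($i\in T$), each of $b$ vertices outside $T$, with this property: in the subgraph induced on $T\cup\bigcup_iJ_i$, every vertex of $J_i$ has $i$ as its only neighbor.

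Take $\Gamma$ uniformly at random. For a fixed $T$, the other vertices contain $\lfloor(n-m)/(mb)\rfloor$ disjoint candidate families. Each succeeds independently, with a positive probability that does not depend on $n$. A union bound over at most $n^m$ sets $T$ shows that a suitable graph exists for all large $n$.

*Step 3: excluding a relation.* Suppose $c=\sum_{|\alpha|\le m}c_\alpha\xi^\alpha$, with $c_\alpha\in\mathbb K$, satisfies $\Lambda_S(c\,e^{\theta Q_\Gamma})=0$ for all $S$. Fix $T$, its helper sets, and $r\in\{0,\dots,b\}^T$. Average the relation over $S=T\cup\bigcup_iS_i$, where the $S_i\subseteq J_i$ are independent uniform subsets of sizes $r_i$.

Only monomials $\xi^\alpha$ supported on $T\cup\bigcup_iJ_i$ contribute. A helper $j\in S_i$ contributes the factor $U^{(\alpha_j)}(\theta\xi_i)$. A helper $j\in J_i\setminus S_i$ contributes $1$ if $\alpha_j=0$, and $0$ otherwise.

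Let $\ell_i(\alpha)$ count the $j\in J_i$ with $\alpha_j>0$. All of them lie in $S_i$ with probability $(r_i)_{\ell_i}/(b)_{\ell_i}$. So the average equals $\Psi_r(C)$ for the graph induced on $T$, where
$$C_\ell=\sum_{\alpha:\,\ell(\alpha)=\ell}c_\alpha\prod_{i\in T}\Big(\frac{\xi_i^{\alpha_i}}{(b)_{\ell_i}}\prod_{j\in J_i:\,\alpha_j>0}U^{(\alpha_j)}(\theta\xi_i)\Big)\in\mathcal E.$$
This tuple does not depend on $r$, so it vanishes by (5). Its entry $C_0$ is the part of $c$ supported on $T$. Every monomial of degree at most $m$ is supported on some $T$, so $c=0$. ∎

### C.2 Proof of Theorem 5

Let $\tilde u(s)=u(s-t)-u_0$, and define
$$\Lambda(\pi)=\int\tilde u\cdot\pi(-\partial)\phi\qquad\text{for }\pi\in\mathbb R[\xi].$$
Then $\Lambda(1)=0$, and $\Lambda(\xi^k)=u_k$ for $k\ge1$.

We check that $\Lambda$ is free. Under $\pi\mapsto\pi(-\partial)\phi$, multiplication by $\xi$ becomes $-\partial$, and $\partial_\xi$ becomes $s+\partial$. This substitution is an isomorphism $H\mapsto\tilde H$ of Weyl algebras. Suppose $\Lambda\circ H=0$ with $H\ne0$. Then Fact 1 gives $\tilde H^*\tilde u=0$, where $*$ denotes the formal adjoint. So $\tilde u$ is holonomic, and therefore so is $u$. This is a contradiction.

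For a positive definite correlation matrix $\Sigma$ and $s\sim\mathcal N(0,\Sigma)$, define
$$Z(\Sigma)[\alpha,S]=\mathbb E\Big[\partial^\alpha\prod_{i\in S}\tilde u(s_i)\Big],\qquad|\alpha|\le m.$$
The products $\prod_{i\in S}(X_i-u_0)$ form a basis of the multilinear polynomials. The numbers $\mathbb E[\partial^\alpha f]$ are coordinates for $f^{\le m}$. Hence $W$ is $m$-universal exactly when $Z(WW^T)$ has full row rank.

The entries of $Z$ are real analytic in $\Sigma$. For $i\neq j$, differentiating the Gaussian density in $\Sigma_{ij}=\Sigma_{ji}$ is the same as applying $\partial_i\partial_j$. So if $A_\Gamma$ is the adjacency matrix of $\Gamma$, the Taylor series of $Z(I+\theta A_\Gamma)$ at $\theta=0$ is $M_\Gamma$.

By Lemma 3 with $n=d$, some maximal minor of $Z$ is not identically zero. The positive definite correlation matrices form a convex set, so this minor vanishes only on a null set. The Gram matrix of $d$ independent uniform unit vectors in $\mathbb R^d$ has a density on that convex set. The theorem follows. ∎

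### C.3 Proof of Theorem 6

Take $m\ge\max(6k,\deg q+\deg B)$. Each $\gamma_{ij}$ then depends only on $f^{\le m}$. Norms of functions are Gaussian $L^2$ norms.

**The network.** By Theorem 5, for some constant $n$ there are $m$-universal matrices of sizes $n$ and $n+1$ within spectral distance $0.001$ of the identity. For $d\ge n^2$, assemble copies of them into a $d\times d$ block diagonal matrix $W_0$, with rows $w_i$. Put
$$\bar w=\sum_iw_i,\qquad F(x)=\frac{(\bar w^Tx)^\nu}{q^{(\nu)}(0)}.$$
Since $\partial_i(\bar w^Tx)=1$, we have $q(\partial_i)B_jF=1$.

Expand $F$ into $d^\nu$ products of linear forms $w_i^Tx$. Each product factors over at most $\nu$ blocks. Replace the factor in each block by a network on that block with the same moments up to degree $m$. Different blocks use disjoint units and disjoint coordinates. So the new product is multilinear in the units, and its moments up to degree $m$ are unchanged. Summing gives a network $f_0$ with $f_0^{\le m}=F$. In particular all its $\gamma_{ij}$ equal $1$.

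If $u_0\ne0$, add for each $i$ a multiple of $X_i\prod_{j\in S_i}(X_j-u_0)$. Here $S_i$ consists of $m+1$ units from distinct blocks, none of which contains $i$. This term has no Hermite component of degree at most $m$, and its only linear monomial is $(-u_0)^{m+1}X_i$. We can therefore make every $c_i$ equal to $1$.

We now have $f_0=F+\sum_s\Delta_s$, where each $\Delta_s$ depends on $O(1)$ coordinates and $\Delta_s^{\le m}=0$. The upper polynomial has bounded degree. For a constant $C$, both $\sum_s\|\Delta_s\|$ and the sum of the absolute values of its coefficients are at most $Cd^\nu$. From here on we use only that $C\le\sqrt d$.

Let $O$ be uniform among the orthogonal matrices that fix $\bar w$, and set
$$f(x)=d^{-\nu-1}f_0(Ox).$$
Its lowest layer is $W_0O$, and $F(Ox)=F(x)$. Every fixed $L^p$ norm of $f$ with $p<\infty$ is $O(d^{-1/2})$. Let $y\in\{\pm\max(1,|f(x)|)\}$ have conditional mean $f(x)$. Parts 1 and 3 of the theorem follow.

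**One correlation.** Let $\Delta$ be one of the $\Delta_s$, let $J$ be its set of coordinates, and put $\Delta_O(x)=\Delta(Ox)$. The Hermite tensors of $\Delta$ are supported on $J$ and have order greater than $m$. Therefore
$$|\langle\Delta,\Delta_O\rangle|\le\|O_{JJ}\|^{m+1}\|\Delta\|^2.$$
The entries of $\bar w/\|\bar w\|$ are $O(d^{-1/2})$, and $O$ is a uniform orthogonal map on $\bar w^\perp$. So $\mathbb E\|O_{JJ}\|^{2m+2}=O(d^{-m-1})$.

The operator norm of $\mathbb E_O[\Delta_O\otimes\Delta_O]$ is at most its Hilbert–Schmidt norm. For $\|\psi\|\le1$ this gives
$$\mathbb E_O\langle\psi,\Delta_O\rangle^2\le\big(\mathbb E_O\langle\Delta,\Delta_O\rangle^2\big)^{1/2}=O(d^{-(m+1)/2})\,\|\Delta\|^2.$$
Put $F_*=d^{-\nu-1}F$. Minkowski's inequality over $s$, followed by Markov's inequality, yields
$$\Pr_O\big[\,|\langle\psi,f-F_*\rangle|>d^{-k}/2\,\big]=O(d^{2k-(m+1)/2}).\tag{6}$$

**All queries.** To a correlational query assign the reference answer $\langle\psi,F_*\rangle$. Its true value is $\langle\psi,f\rangle$, with or without label noise.

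For a bounded query $\chi$, put $\chi_\pm(x)=\tfrac12(\chi(x,1)\pm\chi(x,-1))$. Then
$$\big|\mathbb E\chi(x,y)-\mathbb E\chi_+-\langle\chi_-,f\rangle\big|\le\mathbb E[(2+|f|)1_{|f|>1}]\le3\,\mathbb E|f|^{4k}=O(d^{-2k}).$$
Assign it the reference answer $\mathbb E\chi_++\langle\chi_-,F_*\rangle$.

The oracle returns the reference answer whenever it is valid, and the true value otherwise. Fix the randomness of the algorithm and consider its run on reference answers. This run does not depend on $O$. By (6), all $d^k$ of its answers are valid except with probability $O(d^{3k-(m+1)/2})=o(1)$.

The output of this run is a fixed unit vector $\hat w$. Each row $O^Tw_i$ has a component of size $O(d^{-1/2})$ along $\bar w$, and the rest has a uniform direction in $\bar w^\perp$. Concentration on the sphere and a union bound give $\max_i|\hat w^TO^Tw_i|\le d^{-1/3}$ with probability $1-o(1)$. ∎

## D Specific Activations

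### D.1 Proof of Theorem 7

Let $\nu=1$ for probit and sign, and $\nu=2$ for GELU and ReLU. The derivative $u^{(\nu)}$ lies in $\mathcal M=\mathbb R[z]\phi$ for the two smooth activations. For the other two it lies in $\mathcal M=\mathbb R[\partial]\delta_0$, where $\delta_0$ is the Dirac mass. In both cases every nonzero element generates $\mathcal M$ over $\mathcal D$: applying $\partial+z$ repeatedly (respectively, $z$) reduces it to a nonzero multiple of $\phi$ (respectively, $\delta_0$).

Take $(q,B)$ from Lemma 1, multiplied on the left so that $\xi^\nu$ divides $q$. Then $q(\partial)u$ is a nonzero element of $\mathcal M$. So some $H\in\mathcal D$ satisfies $Hq(\partial)u=u^{(\nu)}$. Thus $Hq(\partial)$ agrees with $\partial^\nu$ on both $1$ and $u$.

Since $B$ fixes the polynomials of degree below $\nu$, we can write $B=1-K\partial^\nu$ with $K\in\mathcal D$. The distribution $Bu=u-Ku^{(\nu)}$ tends to zero at $-\infty$ but not at $+\infty$, so it is not a polynomial. Hence $\partial^\nu Bu$ is a nonzero element of $\mathcal M$. Choose $K'$ with $K'\partial^\nu Bu=Ku^{(\nu)}$, and put $H'=1+K'\partial^\nu$. Then $H'B$ fixes both $1$ and $u$.

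Applying $H_iH'_j$ to (2) gives an identity of the same form with left side $(a_jb_i)^N\partial_i^\nu f$. The rest of the proof of Theorem 4 is unchanged. ∎

### D.2 Proof of Theorem 8

Fix $m$ as in Appendix C.3. We find, for every $t\ge0$, blocks of two consecutive bounded sizes within $0.001$ of the identity, each with a maximal minor of $Z$ of absolute value at least $e^{-O(1+t)}$.

This suffices. The entries of $Z$ are bounded and $e^{-t}/4\le u_0\le1$. By Cramer's rule, the constant $C$ of Appendix C.3 is then $e^{O(1+t)}$. This is at most $\sqrt d$ for $t\le c\log d$ and large $d$. All other constants in that proof are uniform in $t$, because $0\le u\le1$.

**Large thresholds.** Put $\lambda=e^{-t}$, so that $u(s-t)=\lambda e^s/(1+\lambda e^s)$. For $\lambda\in[0,1]$, each mixed derivative of this function in $(\lambda,s)$ is bounded by $e^{O(1+|s|)}$. So the entries of $Z(I+\theta A_\Gamma)$ are smooth in $(\theta,\lambda)$, for small $\theta$ and up to $\lambda=0$. Their Taylor series at $(0,0)$ form the matrix $M_\Gamma$ over $\mathbb F=\mathbb R((\lambda))$ for the functional
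$$\Lambda(\pi)=\sum_{j\ge1}(-1)^{j-1}e^{j^2/2}\lambda^j\big(\pi(j)-\pi(0)\big).$$

Clearly $\Lambda(1)=0$ and $\Lambda(\xi)\ne0$. To see that $\Lambda$ is free, let $H=\sum_{l\le r}C_l(\xi)\partial_\xi^l$ with $C_r\ne0$. After scaling, assume $C_l\in\mathbb R[[\lambda]][\xi]$. Pick an integer $j\ge1$ with $C_r(j)\ne0$. For $J>j$, Hermite interpolation gives a real polynomial $\pi$ whose derivatives of orders $0,\dots,r$ vanish at $0,1,\dots,J$, except that $\pi^{(r)}(j)=1$. Then
$$\Lambda(H\pi)=(-1)^{j-1}e^{j^2/2}\lambda^jC_r(j)+O(\lambda^{J+1}),$$
which is nonzero for large $J$.

Lemma 3 now gives graphs of two consecutive sizes, each with a maximal minor $\mu(\theta,\lambda)$ whose Taylor series is nonzero. For a large fixed integer $h$, the series of $\mu(\lambda^h,\lambda)$ is still nonzero. Taylor's theorem gives $|\mu(\lambda^h,\lambda)|\ge\lambda^{O(1)}$ for all small $\lambda>0$. So the blocks $(I+\lambda^hA_\Gamma)^{1/2}$ work for all $t$ above some constant $t_0$.

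**Bounded thresholds.** The sigmoid is not holonomic, and $u_1>0$ at every threshold. For each $t\in[0,t_0]$, Theorem 5 supplies suitable blocks with nonzero minors. By continuity, these minors stay bounded away from zero in a neighborhood of $t$. Finitely many such neighborhoods cover $[0,t_0]$, which gives uniform bounds on the block sizes and the minors. ∎
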